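# Learn What Is Hidden: Interactive Inverse Reinforcement Learning without Observability Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies general-sum interactive inverse reinforcement learning when the expert sees the state and the learner does not. The learner knows neither the dynamics nor the expert's reward, and its observations may be uninformative. It commits to a policy and may award one bounded prize at the end of an episode. We prove that an optimal expert's choices reveal every such finite game with rational parameters, up to behavioral equivalence, in polynomial time. For a nearly optimal expert, we develop a double-loop algorithm that predicts the expert's value under all history-dependent policies to accuracy $\varepsilon$. Its number of episodes is polynomial in the size of the game and in $\log(1/\varepsilon)$. Lower bounds show that a prize is necessary and that the required rationality of the expert has the right order in accuracy and coverage.

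## 1 Introduction

Inverse reinforcement learning (IRL) infers an expert's reward from its behavior (Ng & Russell, 2000). In interactive IRL the learner also plays, so it has some control over the behavior it sees. *Learn from Interactions: General-Sum Interactive Inverse Reinforcement Learning* (GSIIRL; see also Mao et al., 2026) sets this learner two goals: learn the expert's reward, and learn how to interact with the expert. That paper proves convergence to a stationary point in fully observed games and leaves partial observability open.

Partial observability is usually a severe obstacle. Learning a partially observed environment can take exponentially many episodes (Krishnamurthy et al., 2016). Even without actions, it is as hard as learning noisy parities (Mossel & Roch, 2005). Existing guarantees therefore typically assume that observations reveal the state, or that the state is disclosed during training.

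An expert supplies another source of information. Its first action depends on what it expects later, including in states that the learner never sees. We show that this information determines a complete model and can be extracted with few episodes.

**Contribution.** We obtain four results for a learner with commitment power and a prize worth a constant multiple of the range of the expert's return. First, an optimal expert allows exact recovery in polynomial time, with no observability, rank or coverage condition (Theorem 1). Second, recovery is robust to an expert who loses up to $\zeta$ in an arbitrary way (Theorem 2). For a fixed number of expert actions, it suffices that $\zeta\le\varepsilon/C$ up to polynomial factors, where $C$ measures coverage of the hidden states. Third, the learned model yields a globally near-optimal way to interact, for every reward of the learner (Corollary 2.1). Fourth, the prize, the factor $\varepsilon/C$ and the expert's responsiveness are each necessary (Theorem 3).

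## 2 Related Work

**Interactive IRL.** Büning et al. (2022) treat cooperative games, and Chen et al. (2023) treat general-sum games with a quantal follower. Both observe the state. Bergerault et al. (2026) obtain minimax rates in normal-form games and pose dynamic games as open. Added rewards or payments have been used to learn preferences in observed environments (Amin et al., 2017; Scheid et al., 2024).

**Partial observability.** Liu et al. (2022) learn general-sum games under a weakly revealing condition. Lee et al. (2023), Cai et al. (2024) and, for principal-agent problems, Gan et al. (2023) give the learner access to hidden states during training or in hindsight. To our knowledge, no earlier work learns both the hidden dynamics and the expert's reward in an arbitrary finite game from polynomially many episodes.

**Learning with queries.** Hidden Markov models can be learned from conditional probabilities or conditional samples (Kakade et al., 2023; Liu & Moitra, 2024). Those methods exploit linearity, whereas an expert's value is a nested maximum. Richens et al. (2025) extract transition probabilities from an agent's first choice between two goals. Cifuentes (2026) extends this to partial observability, with goals that refer to the hidden states themselves. Our experiments refer only to public events.

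We borrow elicitation by thresholds from Becker et al. (1964), and halving with certificates from Hegedüs (1995) and Hellerstein et al. (1996). The main new step is a polynomial-size certificate for the nonlinear Bellman equations of all policies, with errors that add across time steps instead of multiplying.

## 3 Motivating Example

**Human model.** A human walks through a building with a robot. Her fatigue and urgency change with the actions of both, and they determine her reward.

**Robot model.** The robot sees her movements but has no sensor or model for her condition. It can promise to carry her luggage at the end, with a probability that depends on what it saw.

**Robot learning.** The robot announces one plan if she first turns left and another if she turns right. It varies the promise until her first turn changes, which measures the difference between the two values. It can also place a second choice at a later step. As a function of the promise attached to that choice, the value of the plan is piecewise linear. Each possible hidden condition contributes a kink, and the change of slope is its probability.

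## 4 Model and Problem Statement

**Markov game model.** A game $M$ has the following elements.

- A set $S$ of $n$ hidden states, a fixed initial state $s_1$, and a horizon $H$.
- Finite sets $A$ of learner actions, $B=\{1,\dots,|B|\}$ of expert actions with $|B|\ge2$, and $O$ of observations.
- Kernels $P_h(o,s'\mid s,a,b)$.
- Expert rewards $r_h(s,a,b)\ge0$ with $\sum_h\max r_h\le1$. Any discounting is absorbed in $r_h$.

The players move simultaneously. Write $N=n|A||B||O|H$ and, at step $h$,
$$P^{abo}f(s)=\sum_{s'}P_h(o,s'\mid s,a,b)f(s').$$

**Assumption 1.** *After step $H$, the learner may award a prize worth $50$ to the expert. By randomizing, it can pay any expected amount in $[0,50]$.*

**Plans.** A plan at level $H+1$ is a prize $w$, with value $V^w=w$. A plan at level $h\le H$ is $\sigma=(\alpha,(\sigma_{abo}))$. It draws $a$ from the distribution $\alpha$ and, after $(a,b,o)$, continues with the *child* $\sigma_{abo}$ at level $h+1$. A child may be a publicly drawn lottery over plans, whose value is the corresponding average. The expert's values are the following functions of the hidden state:
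$$Q_b^\sigma=\sum_a\alpha(a)\Big[r_h(\cdot,a,b)+\sum_oP^{abo}V^{\sigma_{abo}}\Big],\qquad V^\sigma=\max_bQ_b^\sigma. \tag{1}$$

Let $\Sigma_h$ be the set of level-$h$ plans without public lotteries and with prizes in $[0,2]$. Thus $\Sigma_1$ includes every randomized history-dependent policy of the learner.

**Assumption 2.** *In each episode the learner commits to a level-1 plan $\sigma$. The expert knows the game and the plan, sees the states and the public history, and obtains expected reward plus prize at least $V^\sigma(s_1)-\zeta$.*

The response is otherwise arbitrary and may vary between episodes. An entropy-regularized expert with temperature $\tau$ satisfies Assumption 2 with $\zeta=\tau H\log|B|$.

**Knowledge of the learner.** The learner knows $n,A,B,O,H$ and observes $(a_h,b_h,o_h)$. It does not know the true game $M^*$.

Fix an exploration policy $\rho(a,b\mid\text{public history})\ge1/(H|A||B|)$. Let $\mu_h$ be the law of $s_h$ when both players follow $\rho$. The game has *coverage* $C$ if every joint policy, including one that sees the state, satisfies $\Pr(s_h=s)\le C\mu_h(s)$ for all $h,s$. The learner knows such a bound $C$. For uniform $\rho$, every game has coverage $(|A||B|)^H$.

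**Goal of the learner.** Let $z$ be the plan that repeats a fixed action and pays nothing. Let $\sigma+x$ add $x$ to every prize of $\sigma$. Let $e_a$ play $a$, then continue with $z+1$ if $b=1$ and with $z$ otherwise. Define
$$\psi^\sigma=V^\sigma-\sum_a\alpha(a)V^{e_a},\qquad d(M,M')=\sup_{\sigma\in\Sigma_1}\big|\psi^\sigma_M(s_1)-\psi^\sigma_{M'}(s_1)\big|.$$
The goal is a game $\hat M$ with $d(\hat M,M^*)\le\varepsilon$. Centering is unavoidable, since adding a function of the learner's first action to $r_1$ changes no response. Note that $|\psi^\sigma|\le2$ on $\Sigma_h$.

## 5 Problem Formulation

**Learning one step.** A *probe* is a pair $(h,T)$, where $T$ is a finite list of level-$(h+1)$ plans with prizes in $[0,2]$, including $z$. Put $J=A\times B\times O\times T$. For $j=(a,b,o,t)\in J$, let $\sigma^j$ play $a$, continue with $t$ after $(a,b,o)$, and continue with $z$ otherwise. The *signature* of a state is the matrix
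$$\Phi(s)=\big(Q^{\sigma^j}_{b'}(s)-Q^{\sigma^j}_1(s)\big)_{j\in J,\ b'\ne1},$$
with entries in $[-3,3]$. Let $\nu_M$ be its law under $\mu_h$ in the game $M$. This law has at most $n$ atoms and does not depend on the names of the states. The lower-level problem is to estimate $\nu_{M^*}$ in the 1-Wasserstein distance $\mathcal W$ for the maximum norm.

**Overall learning process.** The upper-level problem is to select polynomially many probes that determine $\psi^\sigma(s_1)$ for all $\sigma\in\Sigma_1$. For a function of the state at step $h$, write $\|f\|_M=E_{\mu_h}|f|$, computed in $M$.

## 6 Algorithm

Fix $\theta\in(0,1)$. Let $m$ be the least positive integer with $2^m>(1+4m/\theta)^n$, so that $m=\mathcal O(n\log(2n/\theta))$. Set
$$\beta=\frac1{2(m+|A||B||O|+1)},\qquad\theta_1=13|O|m\theta.$$
Cut the parameter space of games into cubes of side $\theta/(14N)$. Form $\mathcal N$ by taking one game of coverage $C$ from each cube that contains such a game.

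The algorithm keeps a set $\mathcal V\subseteq\mathcal N$ of candidates and uses three definitions.

- A probe is *admissible* if $T\subseteq\Sigma_{h+1}$ and $|T|\le(m+1)(|A||B||O|+1)$.
- A probe is *splitting* if no set of at least $(1-\beta)|\mathcal V|$ candidates has laws $\nu_M$ pairwise within $4\theta$.
- A list $U\subseteq\Sigma_h$ *represents* $\sigma\in\Sigma_h$ if, for a single vector $c\in[-1,1]^U$, at least $(1-\beta)|\mathcal V|$ candidates satisfy
$$\Big\|\psi^\sigma_M-\sum_{u\in U}c_u\psi^u_M\Big\|_M\le\theta_1. \tag{2}$$

To *run* a probe is to obtain an estimate $\hat\nu$ from the inner loop and delete every candidate with $\mathcal W(\hat\nu,\nu_M)>2\theta$.

---
**Algorithm 1** Hidden-state interactive IRL

1. Set $\mathcal V=\mathcal N$.
2. While some admissible probe is splitting, run it.
3. For each $h\le H$, start with $U_h=\emptyset$. While $U_h$ fails to represent some $\sigma\in\Sigma_h$, add $\sigma$ to $U_h$.
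4. Let $T_h$ consist of $z$ and the children of the plans in $U_h$. Add $U_{h+1}$ and all $e_a$ if $h<H$, and add $z+2$ if $h=H$.
5. Run the probes $(h,T_h)$ for all $h$. If at least half of the candidates survive this line, return any survivor. Otherwise go to line 2.
---

### 6.1 Inner loop

The inner loop estimates a signature law from the expert's first actions. Its error amplification is $\Gamma=(n2^{|B|})^{\mathcal O(\log|B|)}$, which is polynomial in $n$ for fixed $|B|$. All proofs are in the appendix.

**Lemma 1.** *If $\zeta\le\theta/(\Gamma\operatorname{poly}(N,|T|))$, then $\operatorname{poly}(N,|T|,\log\frac1{\theta\delta})$ episodes give $\hat\nu$ with $\mathcal W(\hat\nu,\nu_{M^*})\le\theta$, with probability at least $1-\delta$.*

### 6.2 Outer loop

A Bellman update is a fixed Lipschitz function of the signature. An approximate identity between updates therefore passes from one game to any game with a nearby signature law.

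**Lemma 2.** *Fix a probe $(h,T)$ and a distribution $\alpha$. Let $f_{abo}=\sum_{t\in T}x^{abo}_tV^t$, where $\sum_tx_t^{abo}=1$ and $\sum_t|x_t^{abo}|\le L$. There is a $3|O|L$-Lipschitz function $G$, the same in every game, such that*
$$\max_b\sum_a\alpha(a)\Big[r_h(\cdot,a,b)+\sum_oP^{abo}f_{abo}\Big]-\sum_a\alpha(a)V^{e_a}=G(\Phi).$$
*In particular, $\psi^\sigma$ is a $3|O|$-Lipschitz function of $\Phi$ whenever the children of $\sigma$ lie in $T$.*

**Lemma 3.** *Line 3 stops with $|U_h|<m$. Hence the probes in line 5 are admissible.*

## 7 Analytical Result

Assumptions 1 and 2 are in force in Sections 7.1 and 7.2.

### 7.1 Computational complexity

For an optimal expert, one backward pass can replace the outer loop.

**Theorem 1.** *Let $\zeta=0$, and let all entries of $P$ and $r$ be multiples of $1/D$ for a known integer $D$. With $\operatorname{poly}(N,\log D)$ episodes and time, the learner can construct a game with at most $n$ states per step such that:*

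1. *A map $s\mapsto[s]$ from the reachable true states onto its states carries the true kernels to its kernels.*
2. *For every plan at every level, all differences $Q_b^\sigma-Q_{b'}^\sigma$ at a reachable state $s$ equal those at $[s]$.*

*The constructed reward is real-valued and may also depend on the state, actions and observation of the preceding step.*

The two games thus have the same best responses to every plan.

### 7.2 Convergence rate

**Theorem 2.** *Let $\varepsilon,\delta\in(0,1/4]$, and suppose that*
$$\zeta\le\frac{\varepsilon}{C\,\Gamma\operatorname{poly}(N,\log(C/\varepsilon))}.$$
*For a suitable $\theta$, Algorithm 1 uses $\operatorname{poly}(N,\log\frac C{\varepsilon\delta})$ episodes and, with probability at least $1-\delta$, returns $\hat M$ with $d(\hat M,M^*)\le\varepsilon$.*

Uniform exploration gives $\log C\le H\log(|A||B|)$, so the episode bound is polynomial for every game. Coverage matters only for how rational the expert must be. With polynomial coverage and fixed $|B|$, an inverse-polynomial $\zeta$ suffices.

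**Corollary 2.1.** *Suppose $d(\hat M,M^*)\le\varepsilon\le1/4$ and $\zeta\le\varepsilon$.*

1. *Under every joint policy based on the public history, the laws of the public trajectory in the two games are within $2\varepsilon$ in total variation. The expert's expected returns are within $\varepsilon$ after adding one fixed function of $a_1$ to the learned reward.*
2. *Let the learner's payoff be $r_l-c_0w$, where $r_l\in[0,1]$ is any function of the public trajectory and $c_0\in[0,1]$. Let $\mathrm{OPT}$ be its supremum expected payoff over plans in $\Sigma_1$ with prizes in $[0,1]$ and best responses to them. Without further episodes, the learner can find a plan that earns at least $\mathrm{OPT}-7\sqrt\varepsilon$ against every $\zeta$-optimal response.*

### 7.3 Lower bounds

**Theorem 3.** *Consider games with $H\ge2$, $n\le3$, $|A|=|B|=2$ and $|O|\le2$. Suppose a learner achieves $d(\hat M,M^*)\le\varepsilon$ with probability at least $2/3$ in $K$ episodes, where $\varepsilon\le1/20$.*

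1. *If prizes are at most $1/5$, then $K\ge2^{H-1}/9$. This holds even if $\zeta=0$ and only prize-free plans must be predicted.*
2. *With coverage $C=2^{H-1}$ and prizes of any size, $K\ge\zeta C/(9\varepsilon)$.*
3. *If the learner dictates both players' actions instead of receiving responses, then $K\ge2^{H-1}/3$, even with coverage $2H$.*

By part 2, the episode bound of Theorem 2 requires $\zeta\le\varepsilon/C$ up to factors polynomial in $N$ and $\log(C/\varepsilon)$. By part 3, coverage alone does not make learning easy.

## 8 Conclusion

A self-interested expert can take the place of an observability assumption. With commitment and a bounded prize, polynomially many episodes suffice to learn the hidden dynamics, the expert's preferences and a near-optimal way to interact.

## References

- Amin, Jiang, Singh. Repeated inverse reinforcement learning. NeurIPS, 2017.
- Awerbuch, Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
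- Becker, DeGroot, Marschak. Measuring utility by a single-response sequential method. Behavioral Science, 1964.
- Bergerault, Kone, Ramponi. Learning rewards in strategic games. arXiv:2610.21912, 2026.
- Büning, George, Dimitrakakis. Interactive inverse reinforcement learning for cooperative games. ICML, 2022.
- Cai, Liu, Oikonomou, Zhang. Provable partially observable reinforcement learning with privileged information. arXiv:2412.00985, 2024.
- Carrière, Cuturi, Oudot. Sliced Wasserstein kernel for persistence diagrams. ICML, 2017.
- Chen, Wang, Yang. Actions speak what you want. arXiv:2307.14085, 2023.
- Cifuentes. General agents contain world models, even under partial observability and stochasticity. arXiv:2602.03146, 2026.
- Dütting, Roughgarden, Talgam-Cohen. The complexity of contracts. SIAM J. Comput., 2021.
- Gan, Majumdar, Mandal, Radanovic. Stochastic principal-agent problems. arXiv:2306.03832, 2023.
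- GSIIRL. Learn from interactions: General-sum interactive inverse reinforcement learning. Manuscript.
- Hegedüs. Generalized teaching dimensions and the query complexity of learning. COLT, 1995.
- Hellerstein, Pillaipakkamnatt, Raghavan, Wilkins. How many queries are needed to learn? JACM, 1996.
- Kakade, Krishnamurthy, Mahajan, Zhang. Learning hidden Markov models using conditional samples. arXiv:2302.14753, 2023.
- Krishnamurthy, Agarwal, Langford. PAC reinforcement learning with rich observations. NeurIPS, 2016.
- Lee, Agarwal, Dann, Zhang. Learning in POMDPs is sample-efficient with hindsight observability. ICML, 2023.
- Liu, Moitra. Model stealing for any low-rank language model. arXiv:2411.07536, 2024.
- Liu, Szepesvári, Jin. Sample-efficient reinforcement learning of partially observable Markov games. arXiv:2206.01315, 2022.
- Mao, Liu, Xu, Zhu. Interactive inverse reinforcement learning of interaction scenarios via bi-level optimization. arXiv:2605.08131, 2026.
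- Mossel, Roch. Learning nonsingular phylogenies and hidden Markov models. STOC, 2005.
- Ng, Russell. Algorithms for inverse reinforcement learning. ICML, 2000.
- Richens, Abel, Bellot, Everitt. General agents need world models. ICML, 2025.
- Scheid et al. Incentivized learning in principal-agent bandit games. ICML, 2024.

## A Appendix

### A.1 Notation

Let $k=|B|-1$ and $q_{ab}=r_h(\cdot,a,b)+\sum_oP^{abo}V^z$. *Branch $b$* of a plan consists of its children $\sigma_{abo}$ over all $a,o$.

Total rewards lie in $[0,1]$. A branch with value at least $1$ is therefore weakly better than any branch that continues with $z$. We call this *forcing*. In particular, $V^{e_a}=1+q_{a1}$.

For $x,y\in\mathbb R^k$, indexed by $b\ne1$, put $f_x(y)=\max\{0,\max_b(y_b-x_b)\}$. This function is 1-Lipschitz in $y$. If $Z$ is uniform on $[0,\ell]$, then
$$1-\frac{f_x(y)-f_{x+\ell\mathbf1}(y)}\ell=\Pr(y-Z\mathbf1\le x), \tag{3}$$
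because the numerator is $\max_b(y_b-x_b)$ clipped to $[0,\ell]$. If $x,y\in\ell\mathbb Z^k$, both sides equal $\mathbb 1\{y\le x\}$.

### A.2 Fundamental measurements

**Lemma 4.** *Let $\eta\in(0,1)$ and $\zeta\le\eta/16$. Each quantity below can be estimated within $\eta$, with probability $1-\delta$, from $\operatorname{poly}(N,\log\frac1{\eta\delta})$ episodes. If $\zeta=0$, the estimate never fails.*

1. *Any entry of $\Phi(s_1)$, for a probe with $h=1$.*
2. *$E_{\mu_h}f_x(\lambda^\top\Phi)$, for a probe with $h\ge2$, a distribution $\lambda$ on $J$, and $x\in[-9,9]^k$.*

*Proof.* Take a level-1 plan with prizes in $[0,21]$ and two actions $b\ne b'$. Let $v^*=Q_b(s_1)-Q_{b'}(s_1)\in[-22,22]$. Given a threshold $v\in[-22,22]$, add $1+\max(-v,0)$ to branch $b$ and $1+\max(v,0)$ to branch $b'$. Replace all other branches by $z$. The prizes are now at most $44$.

If $|v^*-v|\ge\eta/4$, the better of $b,b'$ exceeds every other action by at least $\eta/4$. The expert then chooses it with probability at least $3/4$, conditionally on earlier episodes, and surely if $\zeta=0$. By the Azuma–Hoeffding inequality, a majority over logarithmically many episodes identifies it. Bisection therefore keeps $v^*$ within $\eta/4$ of the current interval and estimates it within $\eta/2$. This proves part 1.

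Now let $\sigma$ be a level-$h$ plan with prizes in $[0,20]$, where $h\ge2$. For each pair $(a,b)$, build the following level-1 plan. It prescribes $(a,b)$ at step 1 and draws prescriptions publicly from $\rho$ at steps $2,\dots,h-1$. The learner follows the prescriptions and switches to $z$ as soon as the expert does not. If the expert always complies, the plan continues with $\sigma+1$.

By forcing and backward induction, compliance is optimal in branch $b$. Hence
$$Q_b(s_1)=1+E_\rho\Big[\sum_{i<h}r_i+V^\sigma(s_h)\ \Big|\ a_1=a,\ b_1=b\Big],$$
while $Q_{b'}(s_1)$ does not depend on $\sigma$ for $b'\ne b$. Estimate $Q_b-Q_{b'}$ for two plans $\sigma,\sigma'$, subtract, and average over $(a,b)\sim\rho$. This gives $E_{\mu_h}[V^\sigma-V^{\sigma'}]$ within $\eta$.

Finally, let $\sigma^\lambda$ draw $a$ from the $A$-marginal of $\lambda$. After $(a,b,o)$, it publicly draws $j$ from $\lambda$ conditioned on having first coordinate $a$, and continues with $\sigma^j_{abo}$. By (1),
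$$Q_b^{\sigma^\lambda}=\sum_j\lambda_jQ_b^{\sigma^j}.$$
Add $9-x_b$ to each branch $b$, with $x_1=0$. The prizes lie in $[0,20]$, and the value is $9+Q_1^{\sigma^\lambda}+f_x(\lambda^\top\Phi)$. The last term vanishes at $x=9\mathbf1$. Comparing the plans for $x$ and $9\mathbf1$ proves part 2. ∎

For a law on $[-3,3]^k$, call $F(x)=Ef_x(Y)$ its *transform*.

**Lemma 5.** *Suppose two laws have at most $n$ atoms each, and their transforms differ by at most $\xi$ on $[-9,9]^k$. Then their $\mathcal W$-distance is at most $\Lambda\xi$, where $\Lambda=8n^2|B|2^{|B|}$. The same holds in lower dimensions.*

*Proof.* Take a minimum spanning tree of the union of the supports. Removing an edge of length $2\ell\le6$ leaves two sets $E,E'$ at distance at least $2\ell$.

Partition space into half-open cubes of side $\ell$. Each segment $y-[0,\ell]\mathbf1$ meets at most $k+1$ cubes. No cube meets both a segment from $E$ and a segment from $E'$, since their starting points would then be less than $2\ell$ apart. Under either law, the mass of $E$ is thus the probability that $Y-Z\mathbf1$ lies in a fixed union of at most $2n(k+1)$ cubes.

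The probability of each cube is a signed sum of $2^k$ expectations of (3), with all arguments in $[-9,9]^k$. The two masses of $E$ therefore differ by at most $2n(k+1)2^k\cdot2\xi/\ell$.

Transport mass along the tree. Each edge carries exactly the difference of the masses on one side of it, at cost at most $8n(k+1)2^k\xi$. There are fewer than $2n$ edges. ∎

### A.3 Proof of Lemma 1

For $h=1$, apply part 1 of Lemma 4. Let $h\ge2$, and suppose all measurements have error at most $\eta$. We first estimate the law of $Y=\lambda^\top\Phi$ for a fixed $\lambda$. Setting $x_b=9$ removes coordinate $b$, so we can measure the transform of any marginal.

**One coordinate.** The transform is convex, 1-Lipschitz and piecewise linear, with at most $n$ kinks. Start with $[-9,9]$. Bisect an interval if it is longer than $\eta$ and its measured midpoint value lies more than $2\eta$ below the measured chord. Only intervals with an interior kink are bisected, so there are $\mathcal O(n\log(2/\eta))$ measurements.

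On a final interval, the true midpoint gap is at most $4\eta$. The gap between chord and function is concave and nonnegative, so it is at most $8\eta$ throughout. Linear interpolation of the measurements is thus within $9\eta$ of the transform. Choose any law with at most $n$ atoms whose transform is this close to the interpolation. By Lemma 5, its error is at most $18\Lambda\eta$.

**Merging coordinates.** Suppose two disjoint blocks of coordinates have estimated laws with at most $n$ atoms and errors at most $\xi\ge\eta$. Let $\mathcal G$ be the product of their supports.

The vectors $(f_x(y))_{y\in\mathcal G}$ form a compact set whose span has dimension at most $n^2$. Choose among them a basis of maximal volume, indexed by points $x^i$. By Cramer's rule, each vector in the set is a combination of this basis with coefficients in $[-1,1]$. This is the barycentric spanner of Awerbuch & Kleinberg (2008).

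Measure the transform at the points $x^i$. Choose a joint law with at most $n$ atoms that matches these measurements within $\eta$ and both estimated marginals within $\xi$. The true law is one such choice.

For every $x$, some function $f_x-\sum_ic_if_{x^i}$ with $|c_i|\le1$ vanishes on $\mathcal G$ and is $(1+n^2)$-Lipschitz. Under both the chosen and the true law, the expected distance to $\mathcal G$ is at most $2\xi$. Their transforms therefore differ by at most
$$4(1+n^2)\xi+2n^2\eta\le10n^2\xi.$$
By Lemma 5, merging multiplies the error bound by at most $10n^2\Lambda$. Merging in a balanced tree estimates the law of $Y$ within $\Gamma\eta$, where
$$\Gamma=18\Lambda(10n^2\Lambda)^{\lceil\log_2k\rceil}.$$

**Combining projections.** We use a finite version of an argument for sliced distances (compare Carrière et al., 2017). Put $\gamma=1/(16n^2)$ and $p=n^2\lceil1+|J|\ln(1+4|J|/\gamma)\rceil$. Draw $p$ independent uniform vectors $\tilde\lambda\in[0,1]^J$.

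If $\|v\|_\infty=1$, each draw satisfies $|\langle\tilde\lambda,v\rangle|\le\gamma$ with probability at most $2\gamma$. The probability that at least $p/n^2$ draws do so is at most $(2\mathrm e\gamma n^2)^{p/n^2}\le\mathrm e^{-p/n^2}$.

The unit sphere has a $\gamma/(2|J|)$-net of size at most $(1+4|J|/\gamma)^{|J|}$. By a union bound, we can fix the draws so that, for every unit $v$, fewer than $p/n^2$ of them satisfy $|\langle\tilde\lambda,v\rangle|\le\gamma/2$. Normalize them to distributions $\lambda$. For any $n^2$ vectors $v$, one of these distributions satisfies
$$|\langle\lambda,v\rangle|\ge\frac{\|v\|_\infty}{32n^2|J|}$$
for all of them.

Estimate the law of $\lambda^\top\Phi$ for each of the $p$ distributions. Choose $\hat\nu$ with at most $n$ atoms whose projections match these estimates within $\Gamma\eta$. For each atom of $\hat\nu$ and each atom of $\nu_{M^*}$, take the column of their difference with the largest norm. Apply the last display to these columns.

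Any coupling of the two projected laws lifts to a coupling of the original laws, at a cost at most $32n^2|J|$ times larger. Hence
$$\mathcal W(\hat\nu,\nu_{M^*})\le64n^2|J|\Gamma\eta.$$
Choose $\eta$ to make this equal to $\theta$. Since $\log\Gamma\le\operatorname{poly}(N)$, the number of measurements is polynomial. Lemma 4 and a union bound finish the proof. If a measurement fails, we simply stop at the stated episode budget. ∎

### A.4 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Since the coefficients sum to one, the left side equals
$$-1+\max_b\sum_a\alpha(a)\Big[q_{ab}-q_{a1}+\sum_{o,t}x_t^{abo}P^{abo}(V^t-V^z)\Big].$$
The function $q_{ab}-q_{a1}$ is zero or an entry of $\Phi$. For $j=(a,b,o,t)$ and $j'=(a,b,o,z)$,
$$P^{abo}(V^t-V^z)=\begin{cases}\Phi_{j,b}-\Phi_{j',b},&b\ne1,\\ \Phi_{j',2}-\Phi_{j,2},&b=1.\end{cases} \tag{4}$$
The Lipschitz constant is thus at most $1+2|O|L\le3|O|L$. ∎

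*Proof of Lemma 3.* Suppose $\sigma_1,\dots,\sigma_m$ are added in order. For each $i$, consider the probe made of $z$ and the children of $\sigma_1,\dots,\sigma_i$. It is admissible, so it is not splitting. Some set $\mathcal V_i$ of at least $(1-\beta)|\mathcal V|$ candidates therefore has laws pairwise within $4\theta$.

We claim that every $M\in\mathcal V_i$ satisfies
$$\Big\|\psi_M^{\sigma_i}-\sum_{j<i}c_j\psi_M^{\sigma_j}\Big\|_M>\theta\qquad\text{for all }c\in[-1,1]^{i-1}. \tag{5}$$
By Lemma 2, the function inside the norm is a $3|O|m$-Lipschitz function of $\Phi$. If (5) failed for one pair $(M,c)$, the same $c$ would give norm at most $\theta+12|O|m\theta\le\theta_1$ throughout $\mathcal V_i$. Then $\sigma_i$ would already have been represented.

Since $m\beta<1$, some $M$ lies in every $\mathcal V_i$. In this game, the $2^m$ subset sums of the functions $\psi^{\sigma_i}$ are pairwise more than $\theta$ apart: apply (5) at the largest index where two subsets differ. These sums lie in a ball of radius $2m$ in a normed space of dimension at most $n$. Comparing volumes gives $2^m\le(1+4m/\theta)^n$, contrary to the choice of $m$. ∎

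### A.5 Proof of Theorem 2

Suppose every probe is answered within $\theta$.

**Termination.** Let $M^\circ\in\mathcal N$ share a cube with $M^*$, and put $\gamma=\theta/(14N)$. Their rewards differ by at most $\gamma$, and their kernel rows by at most $n|O|\gamma$ in $\ell_1$. Values on $\Sigma_h$ lie in $[0,3]$, so induction in (1) bounds the differences of their $Q$-values by $4N\gamma$. Their laws $\mu_h$ differ by at most $N\gamma$ in total variation. Every admissible probe therefore satisfies
$$\mathcal W(\nu_{M^\circ},\nu_{M^*})\le8N\gamma+6N\gamma=\theta.$$
Thus $M^\circ$ is never deleted.

The survivors of a probe have laws pairwise within $4\theta$, and within $3\theta$ of $\nu_{M^*}$. Each splitting probe, and each pass through line 5 that does not return, multiplies $|\mathcal V|$ by at most $1-\beta$. At most $H(1+\beta^{-1}\ln|\mathcal N|)$ probes are therefore run, and $\ln|\mathcal N|=\mathcal O(N^2\log(N/\theta))$.

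**Bellman residuals.** Consider the last pass through lines 3–5. For each $\sigma\in\Sigma_h$, fix a vector $c(\sigma)$ witnessing (2). In any game $M$, define
$$\tilde V^\sigma_M=\sum_a\alpha(a)V^{e_a}_M+\sum_{u\in U_h}c_u(\sigma)\psi^u_M,$$
and put $\tilde V^w=w$ at level $H+1$. The function inside the norm in (2) is then $V_M^\sigma-\tilde V_M^\sigma$. Define the residual
$$R^\sigma_M=\tilde V^\sigma_M-\max_b\sum_a\alpha(a)\Big[r_h(\cdot,a,b)+\sum_oP^{abo}\tilde V_M^{\sigma_{abo}}\Big].$$

Each $\tilde V^{\sigma_{abo}}$ is a combination of the $V^t$ with $t\in T_h$. Its coefficients do not depend on the game, sum to one, and have $\ell_1$-norm at most $2m$. At level $H+1$, this follows from $w=(1-w/2)V^z+(w/2)V^{z+2}$.

Apply Lemma 2 to the maximum, with $L=2m$, and to each $\psi^u$. It shows that $R^\sigma_M$ is a $9|O|m$-Lipschitz function of the signature for $(h,T_h)$. This function is the same in every game.

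**Transfer to the true game.** Fix $\sigma\in\Sigma_h$. The fraction of candidates violating (2) for $\sigma$ or one of its children is at most $(1+|A||B||O|)\beta<1/2$. Some survivor $M'$ of line 5 therefore satisfies all these inequalities.

The lower bound on $\rho$ gives $E_{\mu_h}P^{abo}f\le H|A||B|\,E_{\mu_{h+1}}f$ for $f\ge0$. Subtracting (1) from the definition of the residual yields
$$\|R^\sigma_{M'}\|_{M'}\le(1+H|A|^2|B|^2|O|)\theta_1\le2N^2\theta_1.$$
The signature laws of $M^*$ and $\hat M$ are within $4\theta$ of that of $M'$. For both $M\in\{M^*,\hat M\}$, it follows that
$$\|R^\sigma_M\|_M\le2N^2\theta_1+36|O|m\theta\le\Delta,\qquad\Delta:=39N^3m\theta. \tag{6}$$
The witness $M'$ depends on $\sigma$, but (6) holds for every $\sigma$ at every level.

**Adding the errors.** Fix either of these two games and let $\mathcal E_h(s)=\sup_{\sigma\in\Sigma_h}|V^\sigma(s)-\tilde V^\sigma(s)|$. Then $\mathcal E_{H+1}=0$. At every reachable state $\mu_h(s)>0$, and (6) gives
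$$\mathcal E_h(s)\le\frac\Delta{\mu_h(s)}+\max_{a,b}\sum_oP^{abo}\mathcal E_{h+1}(s).$$
Unroll this inequality along the joint policy that attains the maxima. Both games have coverage $C$, so
$$\mathcal E_1(s_1)\le\sum_h\sum_{s:\,\mu_h(s)>0}\frac{\Pr(s_h=s)}{\mu_h(s)}\,\Delta\le nHC\Delta.$$

In each game, $\psi^\sigma(s_1)$ is thus within $NC\Delta$ of $\sum_uc_u(\sigma)\psi^u(s_1)$. The two level-1 signature laws are point masses within $3\theta$. By Lemma 2, the two sums differ by at most $9|O|m\theta\le\Delta$. Hence
$$d(\hat M,M^*)\le3NC\Delta\le120N^4Cm\theta.$$

Take $\theta$ to be the largest power of $1/2$ for which the right side is at most $\varepsilon$. Then $1/\theta\le(C/\varepsilon)\operatorname{poly}(N)\log(C/\varepsilon)$. Lemma 1 and a union bound over the probes give the stated tolerance, episode bound and success probability. ∎

### A.6 Proof of Corollary 2.1

**Part 1.** By averaging, it suffices to treat a deterministic joint policy $\pi$. Let $f\in[0,1]$ be a function of the public trajectory. Consider the plan that follows $\pi$, switches to $z$ if the expert departs from $\pi$, and otherwise pays $1+f$. It lies in $\Sigma_1$. By forcing, its value is $1+E_\pi[\sum_hr_h+f]$.

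Taking $f=0$ gives the claim about returns, with correction $V^{e_{a_1}}_{M^*}(s_1)-V^{e_{a_1}}_{\hat M}(s_1)$. Subtracting this case shows that the two expectations of any $f$ differ by at most $2\varepsilon$.

**Part 2.** We share a small part of the learner's payoff with the expert, following Dütting et al. (2021). For a plan $\sigma$ with prizes $w\in[0,1]$, put $\phi=r_l-c_0w\in[-1,1]$. Let $\sigma^+\in\Sigma_1$ have the same policy and prizes $w+\sqrt\varepsilon(1+\phi)$. Define
$$\Omega_M(\sigma)=\frac{V_M^{\sigma^+}(s_1)-V_M^\sigma(s_1)}{\sqrt\varepsilon}-1.$$
The centering terms cancel, so $|\Omega_{\hat M}-\Omega_{M^*}|\le2\sqrt\varepsilon$.

A best response to $\sigma$ is also available against $\sigma^+$. Hence $\Omega_{M^*}(\sigma)\ge E\phi$ under that response. A maximizer $\hat\sigma$ of $\Omega_{\hat M}$, which exists by compactness, therefore satisfies $\Omega_{M^*}(\hat\sigma)\ge\mathrm{OPT}-4\sqrt\varepsilon$.

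Any $\zeta$-optimal response to $\hat\sigma^+$ satisfies
$$V^{\hat\sigma^+}(s_1)-\zeta\le V^{\hat\sigma}(s_1)+\sqrt\varepsilon(1+E\phi).$$
Thus $E\phi\ge\mathrm{OPT}-5\sqrt\varepsilon$. The additional prize in $\hat\sigma^+$ costs at most $2\sqrt\varepsilon$. ∎

### A.7 Proof of Theorem 1

Take $\rho$ uniform, so that $\mu_h$ is supported on exactly the reachable states. We work backward from $h=H$.

At level $h+1$, we maintain a partition of the reachable states into classes and a list $U_{h+1}$ of at most $2n$ plans with prizes in $[0,2]$. These plans may use lotteries. The invariant is that each class indicator is a known linear combination of $1$ and the functions $V^u-V^z$ for $u\in U_{h+1}$. At level $H+1$, there is one class and the list is empty.

Use the probe $T=\{z,z+1\}\cup U_{h+1}\cup\{e_a\}_a$, omitting the $e_a$ when $h=H$. Let $D_h$ be a known common denominator of the values $Q^{\sigma^j}_b(s)$, starting with $D_H=D$. The classes at level $h$ are the level sets of $\Phi$.

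**Finding the signatures.** For $h=1$, measure $\Phi(s_1)$ by Lemma 4 and round. For $h\ge2$, number the elements of $J$ and take $\lambda_j\propto(7D_h)^j$. The entries of $D_h\Phi$ are integers in $[-3D_h,3D_h]$, so $\Phi$ can be decoded from the digits of $Y=\lambda^\top\Phi$.

The vector $Y$ lies on a known grid $\ell\mathbb Z^k$ with $\ell\le1$. The masses of $\mu_h$ are multiples of $(D|A||B|)^{-H}$. Lemma 4 and rounding thus give the transform exactly at grid points, and (3) gives $\Pr(Y\le x)$ exactly.

Binary search on each coordinate in turn finds the lexicographically least atom. Its mass is the distribution function at that atom. Subtract its contribution and repeat, at most $n$ times. This finds all signatures.

**Restoring the invariant.** Renumber $J$ from $0$ so that element $0$ has $t=z$. Choose new weights $\lambda_j=\gamma^j$ for $j\ge1$ and $\lambda_0=1-\sum_{j\ge1}\lambda_j$.

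For two distinct signatures, some coordinate of the difference of their projections is a nonzero polynomial in $\gamma$ of degree less than $|J|$. Hence some $\gamma\in\{1/9,1/10,\dots,1/(9+n^2|J|)\}$ gives distinct projections $y^i$ to all signatures. We find it by enumeration.

Since $\lambda_0\ge7/8$, every $Q_b^{\sigma^\lambda}$ lies in $[0,5/4]$. The $y^i$ lie on the grid of mesh $\ell=\gamma^{|J|}/(4D_h)$. For each $i$, put $p_i=\max\{0,\max_by_b^i\}+\ell$.

For each $x\in\{y^i,y^i+\ell\mathbf1\}$, with $x_1=0$, modify $\sigma^\lambda$ as follows. When the lottery in branch $b$ draws element $0$, continue with $z+(p_i-x_b)/\lambda_0$. Since $0\le p_i-x_b\le3/2$, all prizes remain in $[0,2]$. The new value is $p_i+Q_1^{\sigma^\lambda}+f_x(\lambda^\top\Phi)$.

Let $U_h$ consist of these plans. By (3), the difference of the two values for $i$ determines $\mathbb 1\{\lambda^\top\Phi\le y^i\}$ affinely. In lexicographic order, the matrix $(\mathbb 1\{y^{i'}\le y^i\})$ is triangular with unit diagonal. Inverting it gives the class indicators.

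**Constructing the game.** Put $g_a=V^{e_a}-V^{z+1}$, with $g_a=0$ at level $H+1$. Note that $1=V^{z+1}-V^z$. By (4) and the invariant, the following are known functions of the class at level $h$:

- the probability of each observation and next class, given $(a,b)$;
- the differences $q_{ab}-q_{a1}$;
- the quantities $P^{abo}g_{a'}$.

The first item defines the kernels and proves claim 1. Define the reward on transitions of positive probability by
$$\hat r_h=(q_{a_hb_h}-q_{a_h1})([s_h])+\bar g_{a_h},\qquad \bar g_a=E\big[g_a(s_h)\mid[s_{h-1}],a_{h-1},b_{h-1},o_{h-1}\big],$$
with $\bar g_a=0$ for $h=1$. The conditional expectation is the known ratio $P^{a'b'o'}g_a/P^{a'b'o'}1$, where $(a',b',o')$ is the preceding step.

Put $\chi^\sigma=\psi^\sigma+1$, and $\chi^w=w$ at level $H+1$. Then $V^\sigma-V^z=\chi^\sigma+\sum_a\alpha(a)g_a$. Let $\alpha_{abo}$ be the first-action law of $\sigma_{abo}$, averaged over any lottery. Equation (1) becomes
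$$Q_b^\sigma-\sum_a\alpha(a)q_{a1}=\sum_a\alpha(a)\Big[q_{ab}-q_{a1}+\sum_oP^{abo}\Big(\chi^{\sigma_{abo}}+\sum_{a'}\alpha_{abo}(a')g_{a'}\Big)\Big],$$
and $\chi^\sigma$ is the maximum of the right side over $b$.

By backward induction, the right side depends only on the class. In the constructed game, $\hat Q_b^\sigma-\sum_a\alpha(a)\bar g_a$ satisfies the same recursion. Neither subtracted term depends on $b$, which proves claim 2.

**Running time.** We can take $D_{h-1}=4DD_h\gamma^{-|J|}$. Since $|J|\le\operatorname{poly}(N)$, the bit length of the denominator grows by an additive $\operatorname{poly}(N,\log D)$ per level. Each plan is stored with pointers to the lists at later levels. All numbers, plans and searches therefore have polynomial size. ∎

### A.8 Proof of Theorem 3

The instances are variants of the combination lock (Krishnamurthy et al., 2016). Each consists of a reference game $M_0$ and games $M_\omega$ indexed by $\omega\in A^{H-1}$, with $d(M_0,M_\omega)>2\varepsilon$.

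Suppose that, for any single experiment, the total variation distance between its outcomes in $M_0$ and $M_\omega$ is at most $p$ on average over $\omega$. Coupling the episodes in order bounds the average distance between full transcripts by $Kp$. A successful learner makes each of these distances at least $1/3$. Hence $K\ge1/(3p)$.

**Part 1.** There is a live initial state and an absorbing dead state. Observations are constant. At step 1, expert action $1$ earns $2/5$ and leads to the dead state, while action $2$ keeps the state live. In $M_\omega$, the state then stays live only while $(a_h,b_h)=(\omega_h,2)$, for $h=2,\dots,H$. Completing this sequence earns $3/5$. In $M_0$ there is no final reward.

The prize-free plan that plays $\omega$ has values $3/5$ and $2/5$ in the two games, and the centering terms agree.

For any plan, let $p_\omega$ be the probability that it plays $\omega$ when the expert always plays $2$. These probabilities sum to one. If $p_\omega<1/3$, then action $2$ is worth at most $\frac35p_\omega+\frac15<\frac25$ at step 1. The expert then chooses action $1$ in both games and can behave identically afterward. At most three secrets have $p_\omega\ge1/3$, so $p\le3/2^{H-1}$.

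**Part 2.** Use the same two states and the same first transition, with no first reward. At later steps, the state stays live exactly while $a_h=\omega_h$. The final reward is $3\varepsilon$, except that it is $0$ in $M_\omega$ when the sequence is completed from the live state. Uniform exploration has coverage $2^{H-1}$. Forcing $b_1=2$ and playing $\omega$ shows that $d(M_0,M_\omega)\ge3\varepsilon$.

For each plan, fix a best response in $M_0$ that ignores the hidden state. Let $p_\omega$ be the probability that the learner plays $\omega$ against it. Rewards in $M_\omega$ are no larger than in $M_0$, so this response is $3\varepsilon p_\omega$-optimal in $M_\omega$.

Let the expert use it whenever $3\varepsilon p_\omega\le\zeta$, and best respond otherwise. For $\zeta>0$, there are at most $3\varepsilon/\zeta$ exceptional secrets. Thus $p\le3\varepsilon/(\zeta C)$. For $\zeta=0$, there is nothing to prove.

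**Part 3.** The states are $+$, $-$ and dead, and the initial state is $+$. Rewards are zero, and the expert's action has no effect. At each step $h<H$, with probability $1/H$ the state is reset to a uniformly random sign. Otherwise a sign is kept if $a_h=\omega_h$, and in all other cases the next state is dead. Uniform exploration has coverage $2H$.

The only nonconstant observation is a final bit. In $M_\omega$ it is $1$ in state $+$, $0$ in state $-$, and fair in the dead state. In $M_0$ it is always fair.

By symmetry of the resets, the bit is also fair in $M_\omega$ unless the learner plays exactly $\omega$. Hence $p\le2^{-(H-1)}$. If the learner does play $\omega$, the mean of the bit exceeds $1/2$ by $\frac12(1-1/H)^{H-1}\ge1/(2\mathrm e)$. The plan that plays $\omega$ and pays the bit gives $d(M_0,M_\omega)>2\varepsilon$. ∎

### A.9 Limitation

The setting differs from that of GSIIRL in having finite spaces, a prize, and commitment with public lotteries. The constant $50$ is not optimized. The logarithmic dependence on accuracy uses the fixed initial state, so that the expert's first choice precedes any private information.

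Algorithm 1 is efficient in episodes but not in computation, and its tolerance deteriorates exponentially in $|B|$. Entropy-regularized experts are covered only at small temperature. Whether the robust guarantee can be achieved in polynomial time, and with tolerance inverse-polynomial in $|B|$, remains open.
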